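\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}

\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\p}{{\mathbf p}}
\newcommand{\g}{{\mathbf g}}
\newcommand{\n}{{\mathbf n}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\vd}{{\mathbf d}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\pagestyle{plain}

\title{Robust Sparse Phase Retrieval from Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
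We give a short, self-contained proof of the theorem of Iwen, Viswanathan, and Wang on robust two-stage sparse phase retrieval. The difficult ingredient of that theorem is the uniform stability of PhaseLift. We show that this stability is a deterministic consequence of Jensen's inequality whenever the measurement matrix embeds $\ell_2$ almost isometrically into $\ell_1$. No dual certificate, small-ball estimate, or concentration inequality for the lifted measurements is needed.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the recovery of a compressible vector $\x \in \CC^N$, up to a global phase, from $M \ll N$ noisy intensities
\begin{equation}
\vb := |\cP \cC \x|^2 + \n .
\label{equ:meas}
\end{equation}
Here $\cC \in \CC^{m \times N}$ is a compressive sensing matrix, $\cP \in \CC^{M \times m}$ is random, $\n \in \RR^M$ is arbitrary, and $|\cdot|^2$ acts entrywise. Iwen, Viswanathan, and Wang \cite{IVW} proposed first estimating $\cC\x$ by {\em PhaseLift}, and then estimating $\x$ by $\ell_1$-minimization. Their main result \cite[Theorem 3]{IVW} bounds the error for all $\x$ at once when $M$ is at least a constant multiple of $m$. In particular, $\mathcal{O}(s \log (N/s))$ intensities suffice for nearly $s$-sparse complex vectors.

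Their argument composes two quoted results, and most of the work lies inside one of them, the PhaseLift stability theorem of Cand\`es and Li \cite{CL}. The proofs of that theorem which we know (see \S\ref{sec:PR}) all carry out a probabilistic analysis of the lifted map $H \mapsto (\p_i^* H \p_i)_{i \le M}$ on a set of matrices, where the $\p_i^*$ are the rows of $\cP$. It is natural to ask {\it whether the lifted map needs a probabilistic analysis at all}.

We show that it does not. Our treatment of PhaseLift consists of (i) the classical fact that $\|\cP \z\|_1$ is nearly proportional to $\|\z\|_2$, which takes one scalar Chernoff bound and one net, and (ii) a deterministic deduction of stability from this fact alone. Step (ii), Proposition~\ref{Prop}, is the new part. We also prove step (i) and the compressive sensing estimate in full, so no recovery theorem is quoted. The result, Theorem~\ref{thm:CPR}, has the same measurement count, failure probability, and error bound as in \cite{IVW}, for both of the random models considered there, and both stages remain convex programs. One definition in \cite{IVW} is misprinted and must be read in its standard form, as explained in \S\ref{sec:CS}.

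\section{Background}

This section proves the two known facts that we need and reviews earlier work. We write $\x_S$ for the vector that agrees with $\x$ on the index set $S$ and vanishes elsewhere, and $\sigma_s(\x)$ for the $\ell_1$-distance from $\x$ to the set of vectors with at most $s$ nonzero entries. The operator and nuclear norms of a matrix $H$ are $\|H\|$ and $\|H\|_*$. Eigenvalues are counted with multiplicity.

\subsection{Compressive Sensing}
\label{sec:CS}

The hypothesis on $\cC$ is the following one, from \cite[Definition 4.21]{FR}.

\begin{Def}
Let $q \in \{1,2\}$ and $1 \le s<m<N$. A matrix $\cC \in \CC^{m \times N}$ has the $\ell_q$-robust null space property of order $s$, with constants $0<\rho<1$ and $\tau>0$, if
$$\|\vv_S\|_q \le \rho\, s^{\frac1q - 1} \|\vv_{S^c}\|_1 + \tau \|\cC \vv\|_2 \qquad \text{whenever } \vv \in \CC^N \text{ and } |S| \le s.$$
\label{def:rnsp}
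\end{Def}

The theorem of \cite{IVW} assumes the $\ell_2$-robust null space property, which is what the result it quotes, \cite[Theorem 4.22]{FR}, requires. The inequality displayed in \cite[Definition 1]{IVW}, however, is the one for $q=1$. Under that literal reading the theorem is false (see \S\ref{sec:Discuss}). The intended statement is therefore the case $q=2$. We treat both values of $q$ together.

Since $\x$ and $\n$ are unknown, so is the size of the error passed to the second stage. We therefore use the square-root LASSO \cite{BCW}, which needs no noise level:
\begin{equation}
\Delta_{\cC}(\y) \in \argmin_{\z \in \CC^N} ~ w \|\z\|_1 + \beta \|\cC \z - \y\|_2, \qquad w := s^{\frac1q-1}, \quad \beta := \frac{2\tau}{1+\rho}.
\label{equ:Delta}
\end{equation}
For real vectors, and up to constants, the next result is due to Petersen and Jung \cite[Corollary 3.2]{PJ}. The proof is a condensed form of the usual null space argument \cite[\S 4.3]{FR}.

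\begin{thm}
If $\cC$ is as in Definition~\ref{def:rnsp}, then all $\x \in \CC^N$ and $\y \in \CC^m$ satisfy
$$\|\Delta_{\cC}(\y) - \x\|_2 \le \frac{2(1+\rho)}{1-\rho}\, s^{\frac1q-1} \sigma_s(\x) + \frac{4\tau}{1-\rho}\, \|\y - \cC\x\|_2 .$$
\label{thm:CS}
\end{thm}

\begin{proof}
Put $\vv := \Delta_{\cC}(\y) - \x$ and $\eta := \|\y - \cC \x\|_2$. Let $S$ and $T$ index $s$ entries of largest magnitude in $\x$ and $\vv$, respectively. Set $h := \|\vv_T\|_q \ge w\|\vv_T\|_1$ and $t := w \|\vv_{T^c}\|_1$. Then $\|\vv\|_2 \le h+t$. This is clear for $q=1$, and for $q=2$ it follows from $\|\vv_{T^c}\|_2^2 \le s^{-1}\|\vv_T\|_1 \|\vv_{T^c}\|_1 \le ht$.

The triangle inequality gives $\|\cC(\x+\vv) - \y\|_2 \ge \|\cC\vv\|_2 - \eta$ and
$$\|\x+\vv\|_1 - \|\x\|_1 + 2\sigma_s(\x) \ge \|\vv_{S^c}\|_1 - \|\vv_S\|_1 \ge \|\vv_{T^c}\|_1 - \|\vv_T\|_1 \ge (t-h)/w.$$
Comparing the objective in \eqref{equ:Delta} at $\x+\vv$ and at $\x$, and then using $\tau\|\cC\vv\|_2 \ge h - \rho t$, we obtain
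\begin{equation}
2w\sigma_s(\x) + 2\beta\eta ~\ge~ t - h + \beta\|\cC\vv\|_2 ~\ge~ t-h+\frac{2(h-\rho t)}{1+\rho} ~=~ \frac{1-\rho}{1+\rho}\,(h+t).
\label{equ:CSchain}
\end{equation}
The claim follows.
\end{proof}

\subsection{Phase Retrieval}
\label{sec:PR}

Given $\vb \in \RR^M$, the PhaseLift procedure \cite{CSV,CL} solves the semidefinite program
\begin{equation}
\hat X \in \argmin_{X \succeq 0} ~ \sum_{i=1}^M \left| \p_i^* X \p_i - b_i \right|
\label{equ:PhaseLift}
\end{equation}
and returns a leading eigenvector $\Phi_{\cP}(\vb) \in \CC^m$ of $\hat X$, scaled to have length $\|\hat X\|^{1/2}$.

Three kinds of analysis are available for this program and its variants. Cand\`es and Li \cite{CL} take two isometry estimates for the lifted map from \cite{CSV}, construct a truncated approximate dual certificate for each signal, and make the construction uniform by a net and a perturbation argument. Certificates are also used in \cite{DH,Hand} and in the recent textbook account \cite{BSS}. A second approach \cite{KRT,KKRT} applies Mendelson's small-ball method to a set of approximately low-rank matrices. The third, and the closest to ours, is that of Sun and Xu \cite{SX}. Like us, they work directly with the cone of Hermitian matrices having few eigenvalues of one sign. Their tools are lower bounds for $\EE|\p_i^*H\p_i|$ on that cone, and a deviation inequality for $\sum_i |\p_i^* H \p_i|$ that is uniform over sets of matrices.

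The only property of the random matrix $\cP$ that we use concerns vectors. It is the $\ell_1$ case of Dvoretzky's theorem, which goes back to Figiel, Lindenstrauss, and Milman \cite{FLM}. We include the standard proof.

\begin{thm}
Let $\p_1, \dots, \p_M \in \CC^m$ be independent, and either all uniform on the sphere of radius $\sqrt m$ or all distributed as $\mathcal{N}(0,I_m/2) + \mathrm{i}\,\mathcal{N}(0,I_m/2)$. There is a number $\mu \ge 1/\sqrt2$ with the following property. If $0<\eps<1$ and $M \ge 288\,\eps^{-2} \log(1+6/\eps)\, m$, then with probability at least $1 - 2e^{-\eps^2 M/144}$,
\begin{equation}
(1-\eps)\|\z\|_2 \le \frac{1}{\mu M} \sum_{i=1}^M |\p_i^* \z| \le (1+\eps)\|\z\|_2 \qquad \text{for all } \z \in \CC^m.
\label{equ:embed}
\end{equation}
\label{thm:embed}
\end{thm}

\begin{proof}
The law of $\xi := |\p_1^*\z|$ is the same for all unit vectors $\z$. Let $\mu := \EE \xi$. In the Gaussian model $\EE\xi^{2k} = k!$. A Gaussian vector is a spherical one times an independent factor $R$ with $\EE R^2 = 1$, and hence with $\EE R^{2k} \ge 1$. Thus $\EE \xi^2 = 1$ and $\EE \xi^{2k} \le k!$ in both models. By H\"older's inequality, $1 = (\EE\xi^2)^3 \le \mu^2\, \EE\xi^4 \le 2\mu^2$. If $\xi'$ is an independent copy of $\xi$, then $\xi - \xi'$ is symmetric and $|\xi-\xi'| \le \max(\xi,\xi')$, so for all real $t$,
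$$\EE e^{t(\xi-\mu)} \le \EE e^{t(\xi-\xi')} \le 1 + \sum_{k \ge 1} \frac{2\,k!}{(2k)!}\,t^{2k} \le e^{t^2}.$$

Let $\nu(\z)$ be the seminorm in the middle of \eqref{equ:embed}. By Chernoff's bound, a fixed unit vector has $|\nu(\z)-1| > \eps/3$ with probability at most $2e^{-M(\mu\eps/3)^2/4} \le 2e^{-\eps^2M/72}$. By volume comparison, the unit sphere has an $(\eps/3)$-net of size at most $(1+6/\eps)^{2m} \le e^{\eps^2M/144}$. So, with the stated probability, $|\nu - 1| \le \eps/3$ on the whole net. The maximum $K$ of $|\nu-1|$ over the sphere then satisfies $K \le \eps/3 + (1+K)\eps/3$, which gives $K \le \eps$.
\end{proof}

Embeddings have been linked to phase retrieval before. Freeman, Oikhberg, Pineau, and Taylor \cite[\S 4.1]{FOPT} show that isometric copies of $L_r$ in $L_p$, for $p<r\le 2$, do stable phase retrieval. That statement compares two vectors, whereas \eqref{equ:PhaseLift} requires comparing a vector with a positive semidefinite matrix of arbitrary rank. The splitting $H = H_+ - H_-$ below plays the part of their reduction to orthogonal pairs \cite[\S 3.2]{FOPT}. Writing a square function as a Gaussian average, as we do in \eqref{equ:FG}, is a standard device of Banach space theory.

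\section{A Simple Averaging Argument for Sparse Phase Retrieval}
\label{sec:Method}

Let $\gamma$ be a circularly symmetric complex Gaussian variable, scaled so that $\EE|\gamma| = 1$. The function $t \mapsto \sqrt{1+t^2}$ is strictly convex and $|\gamma|$ is not constant, so Jensen's inequality gives
$$\kappa := \EE\sqrt{1+|\gamma|^2} > \sqrt2 .$$
We may therefore fix a universal $\eps \in (0,1)$ small enough that
$$c := (1-\eps) - (1+\eps)\frac{\sqrt2}{\kappa} > 0 .$$
The gap between $\kappa$ and $\sqrt2$ drives the proof. If the measurements cannot tell the positive and negative parts of a matrix apart, then adding the two parts multiplies every measured amplitude by exactly $\sqrt2$. Their orthogonality, on the other hand, forces the average amplitude to grow by a factor of nearly $\kappa$ or more.

\begin{prop}
Let $\p_1,\dots,\p_M \in \CC^m$ be any vectors satisfying \eqref{equ:embed} with this $\eps$ and some $\mu>0$. Then every Hermitian matrix $H$ with at most one negative eigenvalue satisfies
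$$\frac1M \sum_{i=1}^M |\p_i^* H \p_i| \ge c^2\mu^2 \|H\|_* .$$
\label{Prop}
\end{prop}

\begin{proof}
Let $\g \in \CC^m$ have independent entries distributed as $\gamma$. For $Q \succeq 0$ define
$$F(Q) := \frac{1}{\mu M}\sum_{i=1}^M \sqrt{\p_i^* Q \p_i}, \qquad G(Q) := \EE \|Q^{1/2}\g\|_2 .$$
Since $\EE|\p_i^* Q^{1/2}\g| = \sqrt{\p_i^*Q\p_i}$, averaging \eqref{equ:embed} over $\z = Q^{1/2}\g$ yields
\begin{equation}
(1-\eps)\,G(Q) \le F(Q) \le (1+\eps)\,G(Q).
\label{equ:FG}
\end{equation}

Split $H = H_+ - H_-$ into its positive and negative parts. Put $|H| := H_+ + H_-$ and $r := \min\{G(H_+), G(H_-)\}$. The variables $U := \|H_+^{1/2}\g\|_2$ and $V := \|H_-^{1/2}\g\|_2$ are independent, because $H_+$ and $H_-$ have orthogonal ranges. Moreover, $V$ is distributed as $G(H_-)|\gamma|$, because $H_-$ has rank at most one. Jensen's inequality in $U$ therefore gives
\begin{equation}
G(|H|) = \EE\sqrt{U^2+V^2} \ge \EE\sqrt{G(H_+)^2 + G(H_-)^2|\gamma|^2} \ge \kappa r .
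\label{equ:Jensen}
\end{equation}

Let $\delta := \frac{1}{\mu M}\sum_i |\p_i^*H\p_i|^{1/2}$. For $a,a' \ge 0$ we have $\sqrt{a+a'} \le \sqrt{2a} + \sqrt{|a-a'|}$. Applied term by term, this shows that $F(|H|) \le \sqrt2\,F(H_\pm) + \delta$ for either sign. Hence, by \eqref{equ:FG} and \eqref{equ:Jensen},
$$(1-\eps)\,G(|H|) \le F(|H|) \le (1+\eps)\sqrt2\, r + \delta \le (1+\eps)\frac{\sqrt2}{\kappa}\,G(|H|) + \delta,$$
that is, $\delta \ge c\,G(|H|)$. If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $H$, then unitary invariance of $\g$ and Jensen's inequality in $(|g_1|,\dots,|g_m|)$ give $G(|H|) = \EE \big(\sum_j |\lambda_j| |g_j|^2\big)^{1/2} \ge \|H\|_*^{1/2}$. Finally, $\frac1M\sum_i |\p_i^*H\p_i| \ge \mu^2\delta^2$ by the Cauchy--Schwarz inequality.
\end{proof}

We can now prove the main theorem. Its case $q=2$ is \cite[Theorem 3]{IVW}. The remaining steps are routine: we pass from the matrix $\hat X$ to a vector, as in \cite{CSV,CL}, and compose the two stages, as in \cite{IVW}.

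\begin{thm}
There are universal constants $B,E>0$ for which the following holds. Let $\cP \in \CC^{M\times m}$ have rows $\p_i^*$ drawn from either model of Theorem~\ref{thm:embed}, with $M \ge Em$. Let $\cC \in \CC^{m\times N}$ have the $\ell_q$-robust null space property of order $s$ with constants $0<\rho<1$ and $\tau>0$. Then, with probability at least $1-2e^{-BM}$, the measurements \eqref{equ:meas} satisfy
\begin{equation}
\min_{\theta \in [0,2\pi]} \left\| e^{\mathrm{i}\theta}\x - \Delta_{\cC}(\Phi_{\cP}(\vb)) \right\|_2 \le C\, \frac{\sigma_s(\x)}{s^{1-1/q}} + D\, \frac{\|\n\|_1}{M \|\cC\x\|_2}
\label{equ:main}
\end{equation}
simultaneously for all $\x \in \CC^N$ and $\n \in \RR^M$.\footnote{The last term is read as $+\infty$ when $\cC\x = {\bf 0}$.} Here $C = \frac{2(1+\rho)}{1-\rho}$ and $D = \frac{64\,\tau}{c^2(1-\rho)}$.
\label{thm:CPR}
\end{thm}

\begin{proof}
Take $B := \eps^2/144$ and $E := 288\,\eps^{-2}\log(1+6/\eps)$. By Theorem~\ref{thm:embed} we may assume that \eqref{equ:embed} holds with $\mu^2 \ge 1/2$. Proposition~\ref{Prop} shows that the objective in \eqref{equ:PhaseLift} is coercive on $\{X \succeq 0\}$, so a minimizer $\hat X$ exists. Put $\y := \cC\x$, $\hat\y := \Phi_{\cP}(\vb)$, and $H := \hat X - \y\y^*$.

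The quadratic form of $H$ is nonnegative on $\y^\perp$, so $H$ has at most one negative eigenvalue. The matrix $\y\y^*$ is feasible in \eqref{equ:PhaseLift} with objective value $\|\n\|_1$, so $\sum_i|\p_i^*H\p_i| \le 2\|\n\|_1$. By Proposition~\ref{Prop},
\begin{equation}
\|H\| \le \|H\|_* \le \frac{4\|\n\|_1}{c^2M}.
\label{equ:lifted}
\end{equation}

Among matrices of rank at most one, $\hat\y\hat\y^*$ is nearest to $\hat X$ in the operator norm. Hence $W := \hat\y\hat\y^* - \y\y^*$ has $\|W\| \le 2\|H\|$. Multiplying $\x$ by a phase changes neither $\vb$ nor either side of \eqref{equ:main}, so we may assume that $\y^*\hat\y \ge 0$. Set $\vd := \hat\y - \y$ and $\vu := \hat\y+\y$. Then $\|\vu\|_2 \ge \|\y\|_2$, the number $\vd^*\vu$ is real, and $2W = \vd\vu^* + \vu\vd^*$. Consequently,
$$\|\vd\|_2^2\|\vu\|_2^2 \le \|\vd\|_2^2\|\vu\|_2^2 + (\vd^*\vu)^2 = 2\,\vd^*W\vu \le 4\|H\|\,\|\vd\|_2\|\vu\|_2 .$$
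Together with \eqref{equ:lifted}, this gives
$$\|\hat\y - \cC\x\|_2 = \|\vd\|_2 \le \frac{4\|H\|}{\|\y\|_2} \le \frac{16\,\|\n\|_1}{c^2M\|\cC\x\|_2}.$$
Theorem~\ref{thm:CS}, applied to $\x$ and $\hat\y$, now yields \eqref{equ:main}.
\end{proof}

The same bound holds for the second stage used in \cite{IVW}, which minimizes $\|\z\|_1$ subject to $\|\cC\z - \hat\y\|_2 \le \eta$, if it is supplied with $\eta := 16\|\n\|_1/(c^2M\|\cC\x\|_2)$. Indeed, its error $\vv$ satisfies $\|\x+\vv\|_1 \le \|\x\|_1$ and $\|\cC\vv\|_2 \le 2\eta$, and these again give the first inequality in \eqref{equ:CSchain}.

\section{Discussion}
\label{sec:Discuss}

We first justify the claim made in \S\ref{sec:CS}: under the $q=1$ hypothesis, the term $C\sigma_s(\x)$ in \eqref{equ:main} cannot be replaced by $C\sigma_s(\x)/\sqrt s$ with $C$ depending only on $\rho$ and $\tau$, for any decoder. Let $m := 5s$, $N := 5s+1$, and $\vv := (1,\frac1s,\dots,\frac1s) \in \CC^N$. Let $\cC$ vanish on $\vv$ and act as $\sqrt N$ times an isometry on $\vv^\perp$. If $|S| \le s$, then $\|\vv_S\|_1 \le 2 \le \frac12\|\vv_{S^c}\|_1$. So every $\z = \alpha\vv+\vu$ with $\vu \perp \vv$ satisfies
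$$\|\z_S\|_1 - \tfrac12\|\z_{S^c}\|_1 \le \|\vu\|_1 \le \sqrt N\|\vu\|_2 = \|\cC\z\|_2,$$
and Definition~\ref{def:rnsp} holds with $q=1$, $\rho = 1/2$, and $\tau=1$. The first coordinate vector $\ve_1$ and the vector $\ve_1+\vv$ have the same nonzero image under $\cC$, and hence the same noiseless measurements. The proposed bound for $\ve_1$ forces the decoder to return a unit vector. Its error on $\ve_1+\vv$ is then at least $\|\ve_1+\vv\|_2 - 1 \ge 1$, while $\sigma_s(\ve_1+\vv) \le 5$. Thus $C \ge \sqrt s/5$, which is impossible for large $s$.

The argument of \S\ref{sec:Method} also gives the matrix form of the Cand\`es--Li theorem, since \eqref{equ:lifted} bounds $\hat X - \y\y^*$ in the nuclear norm and hence in the Frobenius norm. Randomness enters only through \eqref{equ:embed}, so any other construction of an almost isometric embedding of complex $\ell_2^m$ into complex $\ell_1^M$ can serve as $\cP$ after rescaling. The price of the simplification is a large value of the constant $E$. For much better error constants, and for signals of higher rank, see \cite{SX}.

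\begin{thebibliography}{99}

\bibitem{BSS}
A.~S. Bandeira, A.~Singer, and T.~Strohmer.
\newblock {\em Mathematics of Data Science}.
\newblock arXiv:2607.11938, 2026.

\bibitem{BCW}
A.~Belloni, V.~Chernozhukov, and L.~Wang.
\newblock Square-root lasso: pivotal recovery of sparse signals via conic programming.
\newblock {\em Biometrika}, 98(4):791--806, 2011.

\bibitem{CL}
E.~J. Cand\`es and X.~Li.
\newblock Solving quadratic equations via PhaseLift when there are about as many equations as unknowns.
\newblock {\em Found. Comput. Math.}, 14(5):1017--1026, 2014.

\bibitem{CSV}
E.~J. Cand\`es, T.~Strohmer, and V.~Voroninski.
\newblock PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming.
\newblock {\em Comm. Pure Appl. Math.}, 66(8):1241--1274, 2013.

\bibitem{DH}
L.~Demanet and P.~Hand.
\newblock Stable optimizationless recovery from phaseless linear measurements.
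\newblock {\em J. Fourier Anal. Appl.}, 20(1):199--221, 2014.

\bibitem{FLM}
T.~Figiel, J.~Lindenstrauss, and V.~D. Milman.
\newblock The dimension of almost spherical sections of convex bodies.
\newblock {\em Acta Math.}, 139:53--94, 1977.

\bibitem{FR}
S.~Foucart and H.~Rauhut.
\newblock {\em A Mathematical Introduction to Compressive Sensing}.
\newblock Birkh\"auser, 2013.

\bibitem{FOPT}
D.~Freeman, T.~Oikhberg, B.~Pineau, and M.~A. Taylor.
\newblock Stable phase retrieval in function spaces.
\newblock arXiv:2210.05114, 2022.

\bibitem{Hand}
P.~Hand.
\newblock PhaseLift is robust to a constant fraction of arbitrary errors.
\newblock arXiv:1502.04241, 2015.

\bibitem{IVW}
M.~Iwen, A.~Viswanathan, and Y.~Wang.
\newblock Robust sparse phase retrieval made easy.
\newblock arXiv:1410.5295, 2014.

\bibitem{KKRT}
M.~Kabanava, R.~Kueng, H.~Rauhut, and U.~Terstiege.
\newblock Stable low-rank matrix recovery via null space properties.
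\newblock arXiv:1507.07184, 2015.

\bibitem{KRT}
R.~Kueng, H.~Rauhut, and U.~Terstiege.
\newblock Low rank matrix recovery from rank one measurements.
\newblock arXiv:1410.6913, 2014.

\bibitem{PJ}
H.~B. Petersen and P.~Jung.
\newblock Robust instance-optimal recovery of sparse signals at unknown noise levels.
\newblock arXiv:2008.08385, 2020.

\bibitem{SX}
M.~Sun and Z.~Xu.
\newblock Optimal condition numbers in low-rank positive semidefinite matrix sensing.
\newblock arXiv:2608.22418, 2026.

\end{thebibliography}

\end{document}
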